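\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem*{theorem}{Theorem}
\renewcommand{\eqref}[1]{(eq.~\ref{#1})}
\newcommand{\trp}{^{\top}}
\newcommand{\inv}{^{-1}}
\newcommand{\Nrm}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\title{A short proof of the relationship between latent linear dynamical
systems and low-rank recurrent neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Low-dimensional activity in neural populations is commonly modeled
either by a latent linear dynamical system (LDS) or by a low-rank recurrent
neural network (RNN). When do the two describe the same process? Valente,
Ostojic and Pillow showed that an LDS reduces to a linear RNN only in special
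cases, such as orthogonal observation noise or the limit of many neurons, and
that a linear RNN of rank $r$ is an LDS of dimension at most $2r$. Here we give
a shorter proof of both directions, using only linear regression for Gaussian
vectors and the law of large numbers. It needs no Kalman recursion, steady
state or series expansion. It also removes the condition on the noise
covariance that the original mapping from RNNs to LDS models required, and it
gives the smallest possible latent dimension whenever that covariance is
invertible.
\end{abstract}

\section{Introduction}

The activity of a large neural population can often be summarized by a few
collective variables \cite{Cunningham}. Two linear models of this phenomenon
are in wide use. The latent linear dynamical system (LDS) treats the collective
variables as hidden, and the neurons as noisy measurements of them
\cite{Kalman,Roweis}. The low-rank recurrent neural network (RNN) has no hidden
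variables, and owes its low dimensionality to the connections between the
neurons \cite{Mastrogiuseppe}.

Valente, Ostojic and Pillow \cite{VOP} worked out how these models are related.
The output of an LDS is in general not Markovian, so an RNN can only match its
one-step transitions \cite{Pachitariu}. This approximation becomes exact for
observation noise orthogonal to the latent subspace, and in the limit of many
neurons. Their derivation starts from the Kalman filter recursions, and reaches
the limit by expanding the steady-state gain in a matrix series. In the other
direction, they project an RNN of rank $r$ onto a subspace of dimension at most
$2r$. This yields an LDS if the noise covariance preserves that subspace.
Otherwise the latent and observation noises come out correlated.

The same models are known in time-series analysis as dynamic factor models and
reduced-rank vector autoregressions, and several of our ingredients appear
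there. Bhamidi, Patel and Pipiras \cite{BPP} write a factor model as an
autoregression with a moving-average remainder. Our identity \eqref{eq:key} is
their equation (2.8) with the weight matrix left free. Mo and Qin
\cite[Theorem~1]{MoQin} convert between the two models by oblique projections,
allowing correlated noises, and part (c) below is essentially one half of their
result. Limits with many observed variables are studied in \cite{Doz,Sargent}.
The splitting of the noise in Section~\ref{sec:converse} is the one used to
separate common from non-common shocks in index models
\cite{Centoni,CubaddaSurvey}; see in particular Cubadda and Hecq
\cite[equation (11)]{CubaddaHecq}.

Here we prove the whole result of \cite{VOP} by linear regression. For the
limit of many neurons, the point is that the optimal estimate of the latent
state never has to be computed. It is at least as accurate as least-squares
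decoding of the current activity, whose error variance is already $O(1/n)$. For
the converse, we regress the network noise on the part of it that the
connectivity reads. The residual is never fed back, so it serves as observation
noise, and its independence is automatic.

\section{Modeling frameworks}

All random vectors are centered and jointly Gaussian, and covariances may be
singular. We write $\|\cdot\|$ for the operator norm, $\preceq$ for the
positive semidefinite order, $X^{\#}$ for the pseudoinverse, and $\spn(X,Y)$
for the span of the columns of $X$ and $Y$.

We use the following standard form of regression. For Gaussian vectors $a$ and
$b$, let $\hat a=\Cov(a,b)\Cov(b)^{\#}b$. Since $b$ lies in the range of
$\Cov(b)$, the residual $a-\hat a$ is uncorrelated with $b$, hence independent
of it. Therefore $\hat a=\E[a\mid b]$, and for every matrix $H$,
\begin{equation}\label{eq:pyth}
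  \Cov(a-Hb)=\Cov(a-\hat a)+\Cov(\hat a-Hb).
\end{equation}

\subsection{The latent LDS}

An LDS with latent state $x_t\in\mathbb{R}^d$ and activity
$y_t\in\mathbb{R}^n$ is given by
\begin{equation}\label{eq:lds}
  x_{t+1}=Ax_t+w_t,\qquad y_t=Cx_t+v_t,
\end{equation}
where the initial state and all the noises $w_t\sim\Nrm(0,Q)$ and
$v_t\sim\Nrm(0,R)$ are mutually independent. We write $\Sigma_t=\Cov(x_t)$.

\subsection{The low-rank linear RNN}

A linear RNN of rank $r$ is given by
\begin{equation}\label{eq:rnn}
  y_{t+1}=Jy_t+\epsilon_t,\qquad J=MN\trp,
\end{equation}
where $M$ and $N$ are $n\times r$ matrices of rank $r$, and $y_0$ and the
noises $\epsilon_t\sim\Nrm(0,P)$ are mutually independent. Its activity is a
Markov process.

\subsection{Relating the two models}

When starting from an LDS we assume, as in \cite{VOP}, that $C$ has rank
$d\ge1$, so that $C^{\#}=(C\trp C)\inv C\trp$. We set
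\begin{gather*}
  J_*=CAC^{\#},\qquad P_*=CQC\trp+R,\qquad
  \delta=\|C^{\#}R(C^{\#})\trp\|,\\
  K(V)=VC\trp(CVC\trp+R)^{\#}.
\end{gather*}
The number $\delta$ measures the observation noise that survives least-squares
decoding. The matrix $K(V)$ is the Kalman gain for a prior covariance $V$. The
results of \cite[Sections 3 and 4]{VOP} are contained in the following
statement.

\begin{theorem}
For an LDS, the following hold.
\begin{enumerate}
\item[(a)] \emph{Non-equivalence.} Let $A$ and $\Sigma_0$ be invertible. If
$(y_t)$ is Markovian, then
\begin{equation}\label{eq:L}
  LC=I\quad\text{and}\quad LR=0\qquad\text{for some matrix }L.
\end{equation}
In particular, if $R$ is also invertible, then $(y_t)$ is not Markovian and no
linear RNN generates it.

\item[(b)] \emph{First-order approximation.} The law of $y_{t+1}$ given $y_t$
is $\Nrm(J_ty_t,P_t)$, where $J_t=CAK(\Sigma_t)$ has rank at most $d$. If
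$\Sigma_t$ is constant, so are $J_t$ and $P_t$.

\item[(c)] \emph{Exact equivalence.} If \eqref{eq:L} holds, then $(y_t)$ is an
RNN with $J=CAL$ and $P=P_*$. When the observation noise is zero or orthogonal
to the columns of $C$, one can take $L=C^{\#}$, so that $J=J_*$.

\item[(d)] \emph{Many neurons.} Whether we condition on $y_t$ alone or on all
of $y_0,\dots,y_t$, the law of $y_{t+1}$ has the form
\begin{equation}\label{eq:near}
  \Nrm\bigl(J_*y_t+CAe,\;P_*+CASA\trp C\trp\bigr),
  \qquad S+\Cov(e)\preceq\delta I,
\end{equation}
where $e$ is linear in the conditioning variables and $S\succeq0$ is
deterministic. Moreover, for every positive definite $V$,
\begin{equation}\label{eq:gain}
  \|I-K(V)C\|\le\delta\,\|V\inv\|.
\end{equation}
Let $n\to\infty$ with $d$ fixed and $\|R\|$ bounded, by adding rows to a matrix
$C$ whose entries are i.i.d.\ with mean $0$ and variance $1$. Then almost
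surely $\delta=O(1/n)$.
\end{enumerate}
Conversely, for an RNN of rank $r$ with any noise and initial covariances:
\begin{enumerate}
\item[(e)] \emph{Latent representation.} The sequence $(y_t)_{t\ge1}$ is the
output of an LDS of dimension $d=\dim\spn(M,PN)$, and $r\le d\le 2r$.
\end{enumerate}
\end{theorem}

In (d), the law of the activity is taken for a fixed draw of $C$. For fixed $A$
and any fixed set of neurons, \eqref{eq:near} says that the LDS and its
first-order approximation both have the transitions of the RNN $(J_*,P_*)$, up
to $O(1/n)$ in the covariance and in the mean square of the shift $CAe$. This
holds uniformly in $t$ and for every $Q$.

In \cite[Appendix B]{VOP} this limit is expressed as $K(V)C=I+O(1/n)$, in
coordinates where $V=I$ and $R=I$, which is a special case of \eqref{eq:gain}.
If $Q$ is fixed and invertible, \eqref{eq:gain} also gives this rate in the
original coordinates and at every step $t\ge1$. Indeed the prediction
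covariance $V_t=\Cov(x_t\mid y_0,\dots,y_{t-1})$ includes the fresh noise
$w_{t-1}$, so $V_t\succeq Q$.

\section{Mapping LDS models to low-rank RNNs}

Let $\xi_t=Cw_t+v_{t+1}$, so that $y_{t+1}=CAx_t+\xi_t$. The $\xi_t$ are
i.i.d.\ with covariance $P_*$, and $\xi_t$ is independent of
$(x_s,y_s)_{s\le t}$. For any $n\times n$ matrix $J$,
\begin{equation}\label{eq:key}
  y_{t+1}-Jy_t=(CA-JC)x_t-Jv_t+\xi_t .
\end{equation}

\subsection{Non-equivalence for generic parameters}

If $(y_t)$ is Markovian, then $\E[y_2\mid y_0,y_1]=Jy_1$ for some $J$, so
$y_2-Jy_1$ is uncorrelated with $y_0$ and $y_1$. By \eqref{eq:key}, its
covariance with $y_0$ is $(CA-JC)A\Sigma_0C\trp$. Since $A\Sigma_0C\trp$ has
full row rank, we get $JC=CA$. Its covariance with $y_1$ is then $-JR$, so
$JR=0$. Hence $L=A\inv C^{\#}J$ satisfies \eqref{eq:L}. This is impossible for
invertible $R$, where $LR=0$ forces $L=0$. Part (a) follows.

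\subsection{Matching one-step transitions}

Let $h$ stand for either $y_t$ or $(y_0,\dots,y_t)$, and put $m=\E[x_t\mid h]$
and $S=\Cov(x_t-m)$. We have $y_{t+1}=CAm+CA(x_t-m)+\xi_t$, where $h$, $x_t-m$
and $\xi_t$ are independent. Therefore
\begin{equation}\label{eq:pred}
  y_{t+1}\mid h\;\sim\;\Nrm\bigl(CAm,\;P_*+CASA\trp C\trp\bigr).
\end{equation}
For $h=y_t$, the regression formula reads
\begin{equation}\label{eq:one}
  m=K(\Sigma_t)y_t,\qquad
  S=\Cov(x_t-m,x_t)=\bigl(I-K(\Sigma_t)C\bigr)\Sigma_t,
\end{equation}
which proves (b). When $A$ has spectral radius less than $1$, the covariance
$\Sigma_t$ tends to $\sum_{k\ge0}A^kQ(A^k)\trp$, and is constant if started
there.

\subsection{The two cases of equivalence}

If \eqref{eq:L} holds, then $J=CAL$ satisfies $JC=CA$ and $Jv_t=0$. So
\eqref{eq:key} becomes $y_{t+1}=Jy_t+\xi_t$, which is an RNN. Zero or
orthogonal observation noise means $C\trp R=0$, hence $C^{\#}R=0$. This
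proves~(c).

For (d), we compare the optimal estimate $m$ with the least-squares estimate
$C^{\#}y_t=x_t+C^{\#}v_t$. The latter is a linear function of $h$ for either
choice of $h$. With $e=m-C^{\#}y_t$, \eqref{eq:pyth} therefore gives
\begin{equation}\label{eq:compare}
  S+\Cov(e)=\Cov(C^{\#}v_t)\preceq\delta I .
\end{equation}
Since $CAm=J_*y_t+CAe$, this turns \eqref{eq:pred} into \eqref{eq:near}. Next,
$\delta$ does not depend on $\Sigma_0$, so we may take $t=0$ and $\Sigma_0=V$
in \eqref{eq:one} and \eqref{eq:compare}. This gives
$\|(I-K(V)C)V\|\le\delta$, and hence \eqref{eq:gain}. Finally, for random $C$
the law of large numbers gives $C\trp C/n\to I$ almost surely. Thus $C$
eventually has rank $d$, and
\[
  \delta\le\|R\|\,\|(C\trp C)\inv\|=(1+o(1))\,\|R\|/n .
\]
This proves (d).

\section{Mapping low-rank RNNs to LDS models}\label{sec:converse}

We now start from an RNN, and split its noise by regression on
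$N\trp\epsilon_t$:
\begin{equation}\label{eq:split}
  \epsilon_t=u_t+v_{t+1},\qquad
  u_t=\E[\epsilon_t\mid N\trp\epsilon_t]=PN(N\trp PN)^{\#}N\trp\epsilon_t .
\end{equation}
The two parts are independent. Also
$N\trp u_t=\E[N\trp\epsilon_t\mid N\trp\epsilon_t]=N\trp\epsilon_t$, so
$Jv_{t+1}=0$. For $t\ge1$, put $z_t=Jy_{t-1}+u_{t-1}$, which lies in
$\mathcal{G}=\spn(M,PN)$. Then
\begin{equation}\label{eq:z}
  y_t=z_t+v_t,\qquad z_{t+1}=Jz_t+u_t .
\end{equation}
Let the columns of $C$ be an orthonormal basis of $\mathcal{G}$. With
$x_t=C\trp z_t$, $A=C\trp JC$ and $w_t=C\trp u_t$, \eqref{eq:z} becomes
\eqref{eq:lds}. The vectors $y_0,u_0,v_1,u_1,v_2,\dots$ are mutually
independent, and the initial state $x_1$ depends only on the first two. So this
is an LDS, which proves (e) and completes the proof of the theorem.\qed

\medskip
The mappings of \cite{VOP} can be read off from the same lines. For $P=0$ we
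get $d=r$. Their noisy mapping uses $\mathcal{F}=\spn(M,N)$ and assumes
$P\mathcal{F}\subseteq\mathcal{F}$, in which case
$\mathcal{G}\subseteq\mathcal{F}$ and our dimension is at most theirs. To
recover their mapping itself, for any $P$, let $u_t$ be instead the orthogonal
projection $\Pi\epsilon_t$ onto $\mathcal{F}$. We still have $Jv_{t+1}=0$, so
\eqref{eq:z} holds with $z_t=\Pi y_t$. The two noises are then independent
exactly when $(I-\Pi)P\Pi=0$, which is their condition.

\section{Discussion}

We have derived the relationship between the two models from Gaussian
regression and the law of large numbers. The main saving over \cite{VOP} is the
single comparison \eqref{eq:compare}. It replaces the Kalman recursions, their
separate treatment for $R=0$, the passage to a steady state, two changes of
basis, the matrix inversion lemma and a third-order expansion. In the converse
direction, splitting the noise by regression leaves no projector identities to
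check and no condition on $P$ to impose.

The shorter argument also gives more. Together, (a) and (c) show that for
invertible $A$ and $\Sigma_0$, an LDS is an RNN if and only if its latent state
can be read without error from the current activity, as $x_t=Ly_t$. Part (e)
shows that every low-rank linear RNN is an LDS with independent noises from its
first step onward. The same is then true of any recorded subset of its neurons,
since deleting coordinates of $y_t$ preserves the form \eqref{eq:lds}.

The appendices are not needed for the theorem. They extend (d) to whole
trajectories, show in what sense (d) and (e) are sharp, and add external
inputs.

\appendix
\renewcommand{\thesection}{Appendix \Alph{section}}

\section{Convergence of whole trajectories}

Run the RNN $\tilde y_{t+1}=J_*\tilde y_t+\xi_t$ from $\tilde y_0=y_0$. Since
$J_*C=CA$, \eqref{eq:key} gives
$\tilde y_{t+1}-y_{t+1}=J_*(\tilde y_t-y_t+v_t)$. Hence
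$\tilde y_t-y_t=C\sum_{k=1}^tA^kC^{\#}v_{t-k}$. For neuron $i$, with row $c_i$
of $C$, independence of the $v_s$ yields
\[
  \E(\tilde y_{t,i}-y_{t,i})^2\le\delta\,\|c_i\|^2\sum_{k=1}^t\|A^k\|^2 .
\]
For fixed $A$ this is $O(1/n)$ in the limit of (d), and it is so uniformly in
$t$ if $A$ has spectral radius less than $1$.

When $Q$ is invertible, we can also compare the joint laws of all the neurons.
Let $p$ be the law of $(y_0,\dots,y_T)$ under the LDS. Let $q$ be its
first-order approximation, the Markov chain with the same initial law and the
transitions in (b). We work in the range of $P_*$, which is $\spn(C,R)$ and
contains every $y_t$. With $W_t=\Cov(y_{t+1}\mid y_0,\dots,y_t)$, the formula
for Gaussian entropy gives the Kullback--Leibler divergence
\[
  D(p\,\|\,q)=\sum_{t<T}\E\log
  \frac{p(y_{t+1}\mid y_0,\dots,y_t)}{p(y_{t+1}\mid y_t)}
  =\frac12\sum_{t<T}\log\frac{\det P_t}{\det W_t}.
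\]
Put $\eta=\delta\|A\|^2\|Q\inv\|$. By \eqref{eq:near}, $W_t\succeq P_*$, while
$P_t-P_*$ has rank at most $d$ and satisfies
$P_t-P_*\preceq\eta\,CQC\trp\preceq\eta P_*$. Each ratio of determinants is
thus at most $(1+\eta)^d$. So $D(p\,\|\,q)\le Td\eta/2$, which is $O(T/n)$ for
fixed $A$ and $Q$.

\section{Sharpness of the statements}

\emph{The dimension in (e) is minimal when $P$ is invertible.} In that case
$\Gamma=\Cov(y_1)=J\Cov(y_0)J\trp+P$ is invertible. Any LDS with the same law
satisfies
\[
  CA\Sigma_1C\trp=\Cov(y_2,y_1)=J\Gamma,
\]
so $\spn(C)$ contains the columns of $J\Gamma$ and of $\Gamma J\trp$. The
former span $\spn(M)$. The latter differ from the columns of $PJ\trp$ by
vectors of $\spn(M)$. Hence $\spn(C)\supseteq\spn(M,PN)$. In particular $2r$
dimensions are needed when $P=I$ and $\dim\spn(M,N)=2r$.

\emph{An arbitrary initial activity $y_0$ cannot be included in (e)}, by our
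mapping or any other. Take $P=0$ and $\Cov(y_0)=I$. An LDS for $(y_t)_{t\ge0}$
would have $R\preceq\Cov(y_1)=JJ\trp$ and $I=C\Sigma_0C\trp+R$, which forces
$d\ge n-\rank R\ge n-r$. For a stationary network $y_0$ can be included,
because $(y_t)_{t\ge0}$ and $(y_{t+1})_{t\ge0}$ have the same law.

\emph{The limit $K(V)C\to I$ needs some control of both $R$ and $V\inv$.} Let
$d=1$ and $\gamma=C\trp C\sim n$. For $V=1$ and $R=nI$ we get
$K(V)C=\gamma/(\gamma+n)\to1/2$. For $R=I$, $A=1$, $Q=0$ and $\Sigma_0=1$, the
prediction covariance is $V_t=1/(1+t\gamma)$, so
$K(V_t)C=\gamma/(1+(t+1)\gamma)\to1/(t+1)$. In \cite{VOP} this control comes
from taking the entries of $C$ to have unit variance after $V$ and $R$ have
been normalized.

\section{Models with external inputs}

Let $s_t$ be a deterministic input, as in \cite[Appendix D]{VOP}. Adding $Bs_t$
to the latent update adds $CBs_t$ to $\xi_t$ and changes no covariance. So (c)
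holds for an RNN with input weights $W_{\rm in}=CB$. Regression is now affine,
and the mean in (b) becomes $J_ty_t+CBs_t+(CA-J_tC)\E x_t$. The vector $e$
remains centered, so (d) holds with $e$ affine and with $CBs_t$ added to the
mean in \eqref{eq:near}.

Conversely, suppose $W_{\rm in}s_t$ is added to the RNN update. We add it to
$u_t$ in the definition of $z_{t+1}$, and enlarge $\mathcal{G}$ to
$\spn(M,PN,W_{\rm in})$. Then \eqref{eq:z} gives an LDS with input matrix
$B=C\trp W_{\rm in}$, again with independent noises for every $P$.

\end{document}
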